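# Exact rates and lower bounds for rescaled coordinate descent on kernel systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much optimal rescaling accelerates coordinate descent on quadratic maps defined by a kernel, when the number of coordinates is infinite or much larger than the square of the number $k$ of iterations. The leverage scores of the kernel are assumed to follow a power law with exponent $\theta\in(0,1)$, as they do for Matérn kernels on a cube, and the right-hand side is the potential of a bounded density. With independently sampled coordinates, the error of plain coordinate descent is asymptotic to a random multiple of $k^{-\theta}$. With rescaling, it is asymptotic to $(1-\theta)V/(2k)$ for an explicit deterministic $V$. Optimising the step and the scale jointly, rather than in turn, divides $V$ by a harmonic mean of the acceleration term of Zverovich, Hutchings and Gauthier. For Matérn kernels, we also show that no coordinate-selection rule gives these descents an error $o(1/(k\log^2k))$.

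## 1 Introduction

Minimising a convex quadratic map $D$ on $\mathbb R^N$ amounts to solving a linear system with a symmetric positive-semidefinite matrix $\mathbf Q$. When $N$ is very large, as is common for kernel matrices, coordinate descent (CD) is attractive because each iteration reads a single column of $\mathbf Q$.

Zverovich, Hutchings and Gauthier [12] proposed running CD on the *relaxed map* $R(\boldsymbol x)=\min_{s\geqslant0}D(s\boldsymbol x)$. For two greedy rules, they bound the asymptotic contraction factor by $1-\iota_{\mathbf Q}\mathfrak a_\infty$, compared with $1-\iota_{\mathbf Q}$ for $D$. Here $\iota_{\mathbf Q}\leqslant1/N$ if $\mathbf Q$ is invertible, and $\mathfrak a_\infty\geqslant 1$ is the smallest value of a limiting *acceleration term* $\mathcal A$. They also consider *simple rescaling*, where each ordinary CD step is followed by a rescaling, and they ask what becomes of these accelerations under random selection. Rusu [11] has since obtained linear convergence for a randomised version of the joint update. As long as $\mathfrak a_\infty$ stays bounded, the estimates of [12] give no appreciable decay for $k\ll N$.

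In this work, we find the size of the acceleration in the limit $N\to\infty$, where the coordinates form a probability space $(\mathscr X,\rho)$. We assume that the kernel has an *exponent* $\theta\in(0,1)$ and that the right-hand side is the potential of a bounded density $\alpha$ (see Section 2). If the descents start at zero and the coordinates are drawn independently from $\rho$, then the error $D_k$ after $k$ iterations almost surely satisfies

$$
D_k\sim\begin{cases}
S\,k^{-\theta}&\text{without rescaling, for a random }S\in(0,\infty),\\[1mm]
\dfrac{1-\theta}{2k}\displaystyle\int\alpha^2\,d\rho&\text{with simple rescaling,}\\[3mm]
\dfrac{1-\theta}{2k}\displaystyle\int\frac{\alpha^2}{\mathcal A}\,d\rho&\text{for the minimisation of }R;
\end{cases}
$$

see Theorems 4.1 and 4.2. Simple rescaling therefore improves the exponent, and $\mathcal A$ contributes an explicit constant factor. For Matérn kernels, no selection rule improves the exponent further, even if it knows the solution (Theorem 5.1). This covers the greedy rules of [12]. The results transfer to kernel matrices of large order (Corollary 6.1).

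Upper bounds of order $1/k$ are known for greedy methods with relaxation or rescaling [2, 10], and in expectation for random selection with a prescribed shrinkage factor [7]. Without rescaling, the results of Berthier, Bach and Gaillard [3] locate the exponent of the expected error up to an arbitrarily small loss, and trace it to the roughness of the kernel. Theorem 4.1 refines that picture. To our knowledge, Theorem 4.2 gives the first exact asymptotics, and in particular the first matching lower bound on each instance, for the optimally rescaled random methods on such problems. The proof of Theorem 5.1 combines the step-counting idea of Canon and Cullum [4] with the fooling functions of quadrature theory [8]. A related slowness of line search in kernel herding was observed numerically in [1].

Section 2 sets out the framework, and Section 3 collects properties of the iterates. Random selection is treated in Section 4, and arbitrary rules in Section 5. Section 6 contains examples, and Section 7 a discussion.

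## 2 Framework and notations

*Quadratic map.* Let $\mathscr X$ be a compact metric space with a Borel probability measure $\rho$. Let $Q$ be a continuous positive-semidefinite kernel on $\mathscr X$ with $Q(t,t)=1$. Its reproducing kernel Hilbert space $\mathcal H$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and is assumed dense in $L^2(\rho)$. We write $\|\cdot\|_p$ for the norm of $L^p(\rho)$. We set $\varphi_t=Q(t,\cdot)$, so that $f(t)=\langle f,\varphi_t\rangle$ and $|f(t)|\leqslant\|f\|$.

We fix a bounded Borel function $\alpha$ with $\|\alpha\|_2>0$, and define

$$
c=\int\alpha(t)\varphi_t\,d\rho(t),\qquad D(f)=\|f-c\|^2,\qquad R(f)=\min_{s\geqslant0}D(sf).
$$

Thus $c$ is the *potential* of the measure $\alpha\rho$, and $\langle c,f\rangle=\int\alpha f\,d\rho$. For finite $\mathscr X$, these are the maps of [12], written in terms of potentials. We assume that $c$ is collinear with no $\varphi_t$. The limiting acceleration term

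$$
\mathcal A(t)=\big(1-c(t)^2/\|c\|^2\big)^{-1}
$$

is then continuous. As in [12], its minimum and maximum are denoted by $\mathfrak a_\infty$ and $\mathfrak a_\infty^{\rm up}$.

*Three descents.* Given coordinates $t_0,t_1,\ldots\in\mathscr X$, we start from $f_0=0$ and write $r_k=c-f_k$ and $D_k=\|r_k\|^2$. The next iterate $f_{k+1}$ is defined as follows.

- **CD-$D$** (plain descent): $f_{k+1}=f_k+r_k(t_k)\varphi_{t_k}$.
- **SR-$D$** (simple rescaling): $f_{k+1}$ is the orthogonal projection of $c$ onto $\operatorname{span}\{f_k+r_k(t_k)\varphi_{t_k}\}$.
- **CD-$R$**: $f_{k+1}$ is the orthogonal projection of $c$ onto $\operatorname{span}\{f_k,\varphi_{t_k}\}$.

By [12, Theorem 3.2], CD-$R$ gives the optimally rescaled result of the exact line search for $R$ whenever that search is admissible. All three descents satisfy

$$
D_k-D_{k+1}\geqslant r_k(t_k)^2,\tag{1}
$$

with equality for CD-$D$. For the two *rescaled descents* SR-$D$ and CD-$R$, we have $r_k\perp f_k$, and hence

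$$
D_k=R(f_k)=\langle c,r_k\rangle=\int\alpha r_k\,d\rho.\tag{2}
$$

*Exponent of a kernel.* For a continuous $w:\mathscr X\to(0,\infty)$, set $\Sigma_w=\int w(t)\,\varphi_t\otimes\varphi_t\,d\rho(t)$ and

$$
\ell_w(t,u)=\big\langle\varphi_t,(I+u\Sigma_w)^{-1}\varphi_t\big\rangle=\sup_{f\ne0}\frac{f(t)^2}{\|f\|^2+u\int wf^2d\rho}.
$$

Up to normalisation, this is the ridge leverage score of $t$. We say that $(Q,\rho)$ has *exponent* $\theta\in(0,1)$ if, for every such $w$, the function $u^\theta\ell_w(t,u)$ is bounded on $\mathscr X\times[1,\infty)$ and, for $\rho$-almost every $t$, has a positive limit as $u\to\infty$.

*Matérn setting.* In this setting, $\mathscr X=[0,1]^d$ and $\rho$ has a continuous positive density $\pi$. The kernel is translation invariant, with Fourier transform proportional to $(1+\varsigma^2|\omega|^2)^{-m}$, where $\varsigma>0$, $m>d/2$ and $m\geqslant1$. Then $\mathcal H$ is the Sobolev space $H^m(\mathscr X)$, with an equivalent norm. It is dense in $C(\mathscr X)$, so distinct measures have distinct potentials, and the assumptions above hold.

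The exponent is $\theta=1-d/(2m)$. Indeed, boundedness follows from Agmon's inequality $\sup|f|\leqslant C\|f\|^{1-\theta}\|f\|_2^{\theta}$, which gives $f(t)^2\leqslant Cu^{-\theta}(\|f\|^2+u\|f\|_2^2)$. For the limit, Pauwels, Bach and Vert [9, Corollary 1] prove that, if a bounded integrable weight $p\geqslant0$ on $\mathbb R^d$ is continuous and positive at $t$, then

$$
\inf\Big\{\int f^2p+\lambda\|f\|^2\ \Big|\ f(t)=1\Big\}\sim C_Q\,\lambda^{1-\theta}p(t)^{\theta}\quad\text{as }\lambda\to0,
$$

with $C_Q>0$. For $p=w\pi\mathbf 1_{\mathscr X}$ and $\lambda=1/u$, this infimum equals $1/(u\,\ell_w(t,u))$.

*Conventions.* By homogeneity, we take $\|c\|=1$ in all lemmas and proofs. We write $C$ for deterministic constants and $K$ for almost surely finite random constants; both may change from line to line. A statement or a limit holds *for most $k$* if it holds along a set of integers of natural density one. If $\omega_k\geqslant0$ and $\sum_k\omega_k/k<\infty$, then the Cesàro means of $\omega_k$ tend to $0$ by Kronecker's lemma, so $\omega_k\to0$ for most $k$.

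## 3 Properties of the iterates

From now on, $w=\mathcal A$ for CD-$R$, and $w=1$ for the other two descents.

**Lemma 3.1.** *There is $\varepsilon_0\in(0,1)$ such that, whenever $D_k\leqslant\varepsilon_0$,*

$$
f_{k+1}=s_k(f_k+\hat\tau_k\varphi_{t_k}),\qquad s_k>0,\quad\hat\tau_k=\tau_k(t_k),
$$

*where the function $\tau_k$ is determined by $f_k$. Uniformly on $\mathscr X$,*

$$
\tau_k=\big(1+O(\sqrt{D_k})\big)\,w\,r_k,\qquad\hat\tau_k^2\leqslant\big(1+O(\sqrt{D_k})\big)\,\mathfrak a_\infty^{\rm up}\,(D_k-D_{k+1}).\tag{3}
$$

*The number $\varepsilon_0$ and the implied constants depend only on $\mathfrak a_\infty^{\rm up}$. For CD-$D$ we have $s_k=1$, and for the rescaled descents,*

$$
1/s_k=\big(1-D_k+\hat\tau_kc(t_k)\big)/(1-D_{k+1}).\tag{4}
$$

*Proof.* For CD-$D$ and SR-$D$, take $\tau_k=r_k$ and use (1). For CD-$R$, put $b(t)=1-f_k(t)^2/\|f_k\|^2$ and $b'(t)=1-c(t)f_k(t)/\|f_k\|^2$. Both equal $1/\mathcal A(t)+O(\sqrt{D_k})$. Orthogonalising $\varphi_{t_k}$ against $f_k$ gives

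$$
f_{k+1}=\frac{b'(t_k)f_k+r_k(t_k)\varphi_{t_k}}{b(t_k)},\qquad D_k-D_{k+1}=\frac{r_k(t_k)^2}{b(t_k)},
$$

so (3) holds with $\tau_k=r_k/b'$. Taking the inner product of the update with $c$ and using (2) gives (4), which is positive for small $\varepsilon_0$. ∎

Let $\Pi$ be the identity for CD-$D$, and the orthogonal projection onto $c^\perp$ for the rescaled descents. Set $\psi_t=\Pi\varphi_t$. We define $\Psi:L^2(\rho)\to\Pi\mathcal H$, and two operators on $\Pi\mathcal H$, by

$$
\Psi g=\int g(t)\psi_t\,d\rho(t),\qquad\Sigma=\int w(t)\,\psi_t\otimes\psi_t\,d\rho(t),\qquad P=I-\Sigma.
$$

Since $w(t)\|\psi_t\|^2\leqslant1$, we have $0\leqslant P\leqslant I$. Since $w\geqslant1$, we have $\Psi\Psi^*\leqslant\Sigma$, so $\Psi=\Sigma^{1/2}U$ for a contraction $U$ by Douglas's lemma [5]. On $[0,1]$, the functions $(n+1)\lambda(1-\lambda)^{2n}$ are at most $1$ and tend to $0$ pointwise. The spectral theorem thus gives

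$$
\|P^n\Psi\|\leqslant(n+1)^{-1/2},\qquad\|P^n\Psi g\|=o(n^{-1/2})\quad\text{for each }g\in L^2(\rho).\tag{5}
$$

The potential of a single point is damped more slowly. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Assume that $(Q,\rho)$ has exponent $\theta$. Then $\|P^n\psi_t\|^2\leqslant C(n+1)^{-\theta}$ for all $t$ and $n$. For $\rho$-almost every $t$, the sequence $n^\theta\|P^n\psi_t\|^2$ has a limit $h(t)\in(0,C]$.*

Now let the $t_j$ be independent with law $\rho$, and set $\mathcal F_j=\sigma(t_0,\dots,t_{j-1})$. Let each $a_j$ be a bounded $\mathcal F_j$-measurable random function on $\mathscr X$. The vectors

$$
\xi_j=a_j(t_j)\psi_{t_j}-\Psi a_j
$$

have conditional mean zero. Let $x_j$ be real random variables such that, almost surely, $x_j=a_j(t_j)$ for all large $j$. For $k\geqslant4$, set $J_k=\lceil k^{(1-\theta)/4}\rceil\leqslant k/2$ and

$$
Z_k=P^{k-J_k}\sum_{j<J_k}x_j\psi_{t_j}+\sum_{J_k\leqslant j<k}P^{k-1-j}\xi_j.\tag{6}
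$$

**Lemma 3.3.** *Assume that $(Q,\rho)$ has exponent $\theta$, and let $\gamma\in\mathbb R$. Almost surely on the event $\{\sum_{j\geqslant1}j^\gamma\|a_j\|_2^2<\infty\}$, the following assertions hold.*

*(i) If $\gamma\leqslant0$, then $\|Z_k\|^2\leqslant Kk^{-\theta-\gamma}\log^2k$ for most $k$.*

*(ii) If $\gamma>0$, then $S=\sum_jx_j^2h(t_j)$ is finite, and $k^\theta\|Z_k\|^2\to S$ for most $k$.*

*Proof.* Replace $a_j$ by $0$ from the first index at which the partial sums of $\sum j^\gamma\|a_j\|_2^2$ exceed a given integer. This preserves $\mathcal F_j$-measurability, and on the stated event it changes nothing once the integer is large. We may therefore assume that this series is bounded by a constant. Taking expectations then shows that $\sum_{j\geqslant1} j^\gamma x_j^2<\infty$ almost surely. Denote the two terms of (6) by $Z_k'$ and $Z_k''$.

Put $n=k-J_k$ and $G_{ij}=\langle P^n\psi_{t_i},P^n\psi_{t_j}\rangle$. For $i\ne j$, independence, (5) and Lemma 3.2 give

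$$
\mathbb E\,G_{ij}^2=\int\|\Psi^*P^{2n}\psi_t\|_2^2\,d\rho(t)\leqslant Ck^{-1-\theta}.
$$

Hence $\omega_k=k^{2\theta}\sum_{i,j<J_k,\,i\neq j}G_{ij}^2$ has expectation at most $Ck^{-(1-\theta)/2}$. Almost surely, $\sum\omega_k/k<\infty$, so $\omega_k\to0$ for most $k$. By the Cauchy–Schwarz (CS) inequality,

$$
\Big|k^\theta\|Z_k'\|^2-\sum_{j<J_k}x_j^2\,k^\theta\|P^n\psi_{t_j}\|^2\Big|\leqslant\sqrt{\omega_k}\sum_{j<J_k}x_j^2.
$$

If $\gamma\leqslant0$, then $\sum_{j<J_k}x_j^2\leqslant Kk^{-\gamma}$, so $\|Z_k'\|^2\leqslant Kk^{-\theta-\gamma}$ for most $k$. If $\gamma>0$, Lemma 3.2 and dominated convergence give $k^\theta\|Z_k'\|^2\to S$ for most $k$.

Next, the orthogonality of martingale differences and Lemma 3.2 give

$$
\mathbb E\|Z_k''\|^2\leqslant C\sum_{J_k\leqslant j<k}(k-j)^{-\theta}\,\mathbb E\|a_j\|_2^2.
$$

Set $\omega_k'=k^\theta(\log k)^{-2}\min\{J_k^\gamma,k^\gamma\}\|Z_k''\|^2$. Then

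$$
\mathbb E\sum_k\frac{\omega_k'}k\leqslant C\sum_{j\geqslant1}j^\gamma\,\mathbb E\|a_j\|_2^2\sum_{k>j}\frac{k^{\theta-1}}{(k-j)^{\theta}\log^2k}.
$$

The inner sum is bounded uniformly in $j$, as one sees by splitting it at $k=2j$. So, almost surely, $\omega'_k\to0$ for most $k$. This gives the bound in (i) for $Z_k''$ when $\gamma\leqslant0$, and $\|Z_k''\|^2=o(k^{-\theta})$ for most $k$ when $\gamma>0$. ∎

## 4 Coordinate descent with random selection

### 4.1 Preliminaries: minimisation of $D$

**Theorem 4.1.** *Assume that $(Q,\rho)$ has exponent $\theta\in(0,1)$ and that the $t_k$ are independent with law $\rho$. For CD-$D$, the sequence $k^\theta D_k$ converges almost surely to a random limit $S\in(0,\infty)$.*

*Proof.* Take $a_j=r_j$ and $x_j=r_j(t_j)$, so that $r_{j+1}=Pr_j-\xi_j$. Since $r_0=c=\Psi\alpha$, (5) and Lemma 3.2 give

$$
\mathbb ED_k\leqslant\frac C{k+1}+C\sum_{j<k}(k-j)^{-\theta}\,\mathbb E\|r_j\|_2^2.
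$$

The numbers $\mathbb E\|r_j\|_2^2=\mathbb ED_j-\mathbb ED_{j+1}$ have sum at most $1$. Summing over $k\leqslant n$ and using monotonicity, we get $n\,\mathbb ED_n\leqslant Cn^{1-\theta}$. Summation by parts then gives $\mathbb E\sum j^{\theta/2}\|r_j\|_2^2<\infty$.

We have $r_k=P^{k-J_k}c-Z_k$, and the first term has norm $O(k^{-1/2})$. Lemma 3.3(ii) gives $k^\theta D_k\to S$ for most $k$. Since $D_k$ is monotone, the limit holds along all integers. Finally, $D_k\to0$ forces some $x_j$ to be non-zero, so $S>0$. ∎

### 4.2 Simple rescaling and minimisation of $R$

**Theorem 4.2.** *Assume that $(Q,\rho)$ has exponent $\theta\in(0,1)$ and that the $t_k$ are independent with law $\rho$. Almost surely,*

$$
\lim_{k\to\infty}kD_k=\frac{1-\theta}2\,V,\qquad\text{where}\quad V=\begin{cases}\int\alpha^2\,d\rho&\text{for SR-}D,\\[1mm]\int\alpha^2/\mathcal A\,d\rho&\text{for CD-}R.\end{cases}
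$$

In both cases, $V=\int\alpha^2/w\,d\rho$. The proof follows the total factor $M_k$ by which the successive rescalings have divided the early coefficients. We shall see that $M_k^2D_k\sim Sk^{-\theta}$, and that $\log M_k$ grows at rate $D_k/V$. The random constant $S$ cancels when these two facts are combined. We need Lemmas 4.1 and 4.2, both stated under the assumptions of the theorem.

**Lemma 4.1.** *Almost surely, $\sum_{k\geqslant1}k^\gamma\|r_k\|_2^2<\infty$ for every $\gamma<1$, and $\sup_kkD_k<\infty$.*

*Proof.* From (1) and (2),

$$
\mathbb E[D_k-D_{k+1}\mid\mathcal F_k]\geqslant\|r_k\|_2^2\geqslant D_k^2/\|\alpha\|_2^2.
$$

By Jensen's inequality, $1/\mathbb ED_k$ increases by at least $1/\|\alpha\|_2^2$ at each step, so $\mathbb ED_k\leqslant\|\alpha\|_2^2/k$. The first assertion follows by summation by parts.

For $j\geqslant1$, set $Y_j=|r_j(t_j)|/\|r_j\|_1$ if $D_j\geqslant1/j$, and $Y_j=1$ otherwise. We have $|r_j|\leqslant\sqrt{D_j}$, and $\|r_j\|_1\geqslant D_j/\|\alpha\|_\infty$ by (2). Thus $0\leqslant Y_j\leqslant C\sqrt j$ and $\mathbb E[Y_j\mid\mathcal F_j]=1$, so $\mathbb EY_j^2\leqslant C\sqrt j$. The martingale $\sum(Y_j-1)/j$ is therefore bounded in mean square. Kronecker's lemma gives $\sum_{k\leqslant j<2k}Y_j\sim k$ almost surely.

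Whenever $D_{2k}\geqslant1/k$, (1) and CS give

$$
\frac1{D_{2k}}\geqslant\sum_{k\leqslant j<2k}\frac{r_j(t_j)^2}{D_j^2}\geqslant\frac1{\|\alpha\|_\infty^2}\sum_{k\leqslant j<2k}Y_j^2\geqslant\frac{(1-o(1))\,k}{\|\alpha\|_\infty^2}.
$$

Hence $kD_{2k}$ is bounded, and the second assertion follows by monotonicity. ∎

Let $k_0\geqslant1$ be the first index with $D_{k_0}\leqslant\varepsilon_0$. It is an almost surely finite stopping time. Set $M_{k_0}=1$ and $M_{k+1}=M_k/s_k$ for $k\geqslant k_0$.

**Lemma 4.2.** *Almost surely, as $k\to\infty$ and uniformly in $l\in[k,2k]$,*

$$
\log\frac{M_l}{M_k}=\frac1V\sum_{k\leqslant j<l}D_j+o(1).\tag{7}
$$

*Proof.* Unmarked sums run over $k\leqslant j<l$. By (3), (4), CS and Lemma 4.1,

$$
\sum\hat\tau_j^2\leqslant K/k,\qquad\sum|\hat\tau_j|\leqslant K,\qquad\sum|1/s_j-1|\leqslant K.\tag{8}
$$

Since $|\hat\tau_j|\leqslant C\sqrt{D_j}$, (4) also gives

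$$
\log\frac{M_{j+1}(1-D_{j+1})}{M_j(1-D_j)}=\log\Big(1+\frac{\hat\tau_jc(t_j)}{1-D_j}\Big)=\hat\tau_jc(t_j)+O\big(|\hat\tau_j|\sqrt{D_j}\big).
$$

Hence $\log(M_l/M_k)=\sum\hat\tau_jc(t_j)+o(1)$.

The function $c-\alpha/(Vw)$ is orthogonal to $\alpha$ in $L^2(\rho)$. As $\mathcal H$ is dense and $\Pi f=f-(\int\alpha f\,d\rho)\,c$, this function lies in the $L^2(\rho)$-closure of $\Pi\mathcal H$. Given $\varepsilon>0$, we may thus write

$$
c=\frac{\alpha}{Vw}+v+g,\qquad v\in\Pi\mathcal H,\quad\|g\|_2\leqslant\varepsilon.
$$

We treat the three terms in turn.

By (3) and (8), $\sum\hat\tau_j\alpha(t_j)/w(t_j)=\sum\alpha(t_j)r_j(t_j)+o(1)$. By (2), the variables $\alpha(t_j)r_j(t_j)-D_j$ are martingale differences, and by (1) their variances have sum at most $\|\alpha\|_\infty^2$. Their series converges almost surely, so the first term contributes $V^{-1}\sum D_j+o(1)$.

For the second term, Lemma 3.1 gives $\hat\tau_j\varphi_{t_j}=f_{j+1}-f_j+(1/s_j-1)f_{j+1}$. Therefore

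$$
\sum\hat\tau_jv(t_j)=\langle v,f_l-f_k\rangle+\sum(1/s_j-1)\langle v,f_{j+1}\rangle.
$$

This is $o(1)$ by (8), because $\langle v,f_j\rangle=-\langle v,r_j\rangle\to0$.

Finally, CS, (8) and the strong law of large numbers give $|\sum\hat\tau_jg(t_j)|\leqslant K\varepsilon+o(1)$, with $K$ independent of $\varepsilon$. We conclude by letting $\varepsilon\to0$ along a sequence. ∎

By (7) and Lemma 4.1, the ratio $M_l/M_k$ lies between two positive random constants for $k_0\leqslant k\leqslant l\leqslant2k$. In particular, $M_k$ grows at most polynomially. Moreover, $M_l/M_k\to1$ when $k\to\infty$ and $l/k\to1$.

*Proof of Theorem 4.2.* Set $a_j=M_j\tau_j$ for $j\geqslant k_0$, and $a_j=0$ otherwise. Write $f_{k_0}=\sum_{j<k_0}x_j\varphi_{t_j}$, and set $x_j=a_j(t_j)$ for $j\geqslant k_0$. We work on the almost sure event where Lemmas 4.1 and 4.2 hold, Lemma 3.3 holds for all rational $\gamma$, and $h(t_j)>0$ for all $j$.

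*Step 1: decomposition.* For $k\geqslant k_0$, define $z_k=M_k\Pi f_k$. By Lemma 3.1 and (2),

$$
z_k=\sum_{j<k}x_j\psi_{t_j},\qquad M_kr_k=M_kD_kc-z_k,\qquad\|z_k\|^2=M_k^2D_k(1-D_k).
$$

By (3), we can write $a_k=-wz_k+M_kD_kwc+g_k$, with $|g_k|\leqslant CM_k\sqrt{D_k}\,|r_k|$. Since $\Psi(wz_k)=\Sigma z_k$, we obtain

$$
z_{k+1}=Pz_k+\xi_k+\Psi(M_kD_kwc+g_k).
$$

As soon as $J_k\geqslant k_0$, iterating from the index $J_k$ gives $z_k=Z_k+B_k$, with $Z_k$ as in (6) and

$$
B_k=\sum_{J_k\leqslant j<k}P^{k-1-j}\Psi(M_jD_jwc+g_j).
$$

Fix $\beta>0$, and put $\mu_k=\max_{k_0\leqslant j\leqslant k}M_j/j^\beta$. By (5) and Lemma 4.1, there is a sequence $\delta_n\to0$ such that

$$
\|B_k\|\leqslant K\mu_k\sum_{1\leqslant j<k}(k-j)^{-1/2}\big(\delta_{k-j}\,j^{\beta-1}+j^{\beta-1/2}\|r_j\|_2\big).
$$

Splitting at $j=k/2$ shows that the terms containing $\delta_{k-j}$ have sum $o(k^{\beta-1/2})$. For the others, choose $0<\gamma<\min\{1,2\beta\}$. By CS and Lemma 4.1, their sum is at most

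$$
K\Big(\sum_{1\leqslant j<k}\frac{j^{2\beta-1-\gamma}}{k-j}\Big)^{1/2}\leqslant Kk^{\beta-1/2-\gamma/2}\sqrt{\log k}.
$$

Consequently, for every $\beta>0$,

$$
\sqrt k\,\|B_k\|=o(k^\beta\mu_k).\tag{9}
$$

*Step 2: if $\beta>0$ and $\sqrt k\,\|Z_k\|=O(k^\beta)$ for most $k$, then $M_k=O(k^\beta)$.* Otherwise, there is an infinite set of indices $k$ along which $M_k/k^\beta=\mu_k\to\infty$. For each large such $k$, choose $l\in[k/4,k/2]$ in the given set of density one. By (9),

$$
M_l\sqrt{lD_l(1-D_l)}=\sqrt l\,\|z_l\|\leqslant O(l^\beta)+o(l^\beta\mu_l)=o(M_k).
$$

Since $M_k\leqslant KM_l$, we get $lD_l\to0$. With $k'=\lceil k/2\rceil$, monotonicity gives $\sum_{k'\leqslant j<k}D_j\leqslant4lD_l\to0$, so $M_k/M_{k'}\to1$ by (7). But the choice of $k$ gives $M_k/M_{k'}\geqslant(k/k')^\beta\to2^\beta$, a contradiction.

*Step 3: asymptotics of $M_k^2D_k$.* Let $\beta^*=\limsup_k\log M_k/\log k<\infty$. Since $\|a_j\|_2\leqslant CM_j\|r_j\|_2$, Lemma 4.1 gives $\sum j^\gamma\|a_j\|_2^2<\infty$ for every $\gamma<1-2\beta^*$.

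Suppose that $\beta^*\geqslant1/2$, and choose a rational $\gamma\in(1-2\beta^*-\theta/4,\,1-2\beta^*)$. Lemma 3.3(i) gives $\sqrt k\,\|Z_k\|=O(k^{\beta^*-\theta/4})$ for most $k$. Step 2 then contradicts the definition of $\beta^*$.

Hence $\beta^*<1/2$, and Lemma 3.3(ii) gives $k^\theta\|Z_k\|^2\to S$ for most $k$. Here $S>0$, because $f_{k_0}\ne0$. Step 2, applied with $\beta=(1-\theta)/2$, gives $M_k^2=O(k^{1-\theta})$. Then (9) gives $\|B_k\|=o(k^{-\theta/2})$, and so

$$
k^\theta M_k^2D_k\to S\tag{10}
$$

for most $k$. Since $D_k$ is monotone and $M_l/M_k\to1$ when $l/k\to1$, (10) holds along all integers.

*Step 4: the constant.* For $k\leqslant j\leqslant2k$, put $\Gamma_j=(2/V)\sum_{k\leqslant i<j}D_i$. These numbers are bounded by $K$. Uniformly in $j$, we have $M_j^2\sim M_k^2e^{\Gamma_j}$ by (7), and $e^{\Gamma_{j+1}}-e^{\Gamma_j}\sim(2/V)D_je^{\Gamma_j}$. Using (10), we obtain, uniformly in $l\in[k,2k]$,

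$$
M_l^2-M_k^2=\frac2V\sum_{k\leqslant j<l}M_j^2D_j+o(M_k^2)=\frac{2S}{(1-\theta)V}\big(l^{1-\theta}-k^{1-\theta}\big)+o(k^{1-\theta}).
$$

Summing over dyadic intervals gives $M_k^2\sim2Sk^{1-\theta}/((1-\theta)V)$. Substituting this into (10) completes the proof. ∎

**Remark 4.1** (Role of the acceleration term). As $\varepsilon\to0$, the ratio of the numbers of iterations that SR-$D$ and CD-$R$ need to reach accuracy $\varepsilon$ converges almost surely to

$$
\frac{\int\alpha^2\,d\rho}{\int\alpha^2/\mathcal A\,d\rho}\in[\mathfrak a_\infty,\mathfrak a_\infty^{\rm up}].
$$

This is the harmonic mean of $\mathcal A$ with weight $\alpha^2$. Both descents need order $\varepsilon^{-1}$ iterations, whereas CD-$D$ needs order $\varepsilon^{-1/\theta}$. ◁

**Remark 4.2** (Simple rescaling). For a fixed matrix, [12, Remark 4.4] infers from $s_k\to1$ that simple rescaling has no effect on the asymptotic rate. This inference does not extend to the present setting. We still have $s_k\to1$, but the product $\prod_{k_0\leqslant j<k}s_j=1/M_k$ decays like $k^{-(1-\theta)/2}$. ◁

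## 5 Coordinate descent with arbitrary rules

For CD-$R$ with either greedy rule of [12], (1) and (2) give $D_k-D_{k+1}\geqslant\max_t r_k(t)^2\geqslant D_k^2/\|\alpha\|_1^2$. This yields the classical bound $D_k\leqslant\|\alpha\|_1^2/k$. In the Matérn setting, suitable combinations of $k$ potentials $\varphi_t$ have error $O(k^{-2m/d})$, so one might hope for a much faster rule. The next theorem excludes this.

**Theorem 5.1.** *In the Matérn setting, let $\nu>2m/d$. There is $n_0$ such that, for each of the three descents, every sequence $(t_k)$ in $\mathscr X$ and every $n\geqslant n_0$,*

$$
\max_{n\leqslant k\leqslant n^\nu}kD_k\geqslant\frac{\|c\|^2}{3\,\mathfrak a_\infty^{\rm up}\,(\nu-1)^2\log^2n}.
$$

*In particular, $\limsup_k k(\log k)^2D_k>0$ for every selection rule.*

*Proof.* Let $l=\lfloor n^\nu\rfloor$, and let $\Delta$ be the maximum in the statement. We may assume that $\Delta\leqslant1$. Then $D_n\leqslant1/n$, so for large $n$, Lemma 3.1 applies from step $n$ onwards. All the $o(1)$ terms below are uniform over such sequences $(t_k)$.

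We first construct a function that vanishes at $t_0,\dots,t_{n-1}$. Fix $\varepsilon>0$ with $2\varepsilon\sup|\alpha\pi|\leqslant1/10$, and a function $\chi_0\in C_c^\infty((0,1)^d)$ with $0\leqslant\chi_0\leqslant1$ and $\int\chi_0\geqslant1-\varepsilon$. Split $\mathscr X$ into equal cubes of side $1/\lceil(n/\varepsilon)^{1/d}\rceil$. Define $\chi$ by placing a dilated copy of $\chi_0$ in each cube whose interior contains none of $t_0,\dots,t_{n-1}$.

Then $\int_{\mathscr X}(1-\chi)\,dt\leqslant2\varepsilon$. We also have $\|\chi\|_{H^m}\leqslant Cn^{m/d}$, by direct differentiation for integer orders and by interpolation otherwise. Since $H^m(\mathscr X)$ is an algebra, the function $\zeta=c\chi$ satisfies

$$
|\zeta|\leqslant1,\qquad\|\zeta\|\leqslant Cn^{m/d},\qquad\langle\zeta,f_n\rangle=0,\qquad\langle\zeta,c\rangle=\int\alpha c\chi\,d\rho\geqslant\frac9{10}.
$$

For $j\geqslant n$, set $\lambda_j=\langle c,f_j\rangle=1+o(1)$ and $u_j=|\langle\zeta,f_j\rangle|/\lambda_j$. We have $u_n=0$. Since $\|\zeta\|\sqrt{D_l}\leqslant Cn^{m/d-\nu/2}\to0$, we also have $u_l\geqslant9/10-o(1)$. The ratio $u_j$ is unaffected by rescaling, so Lemma 3.1 gives

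$$
1+u_{j+1}\leqslant1+\frac{u_j\lambda_j+|\hat\tau_j|}{\lambda_j-|\hat\tau_j|}=\frac{1+u_j}{1-|\hat\tau_j|/\lambda_j}.
$$

As $\hat\tau_j=o(1)$, taking logarithms yields $\sum_{n\leqslant j<l}|\hat\tau_j|\geqslant\log1.9-o(1)$.

On the other hand, summation by parts gives

$$
\sum_{n\leqslant j<l}j(D_j-D_{j+1})\leqslant nD_n+\sum_{n<j<l}D_j\leqslant\Delta\big(1+(\nu-1)\log n\big).
$$

By CS and (3),

$$
\Big(\sum_{n\leqslant j<l}|\hat\tau_j|\Big)^2\leqslant\sum_{n\leqslant j<l}j\hat\tau_j^2\sum_{n\leqslant j<l}\frac1j\leqslant(1+o(1))\,\mathfrak a_\infty^{\rm up}\,\Delta\,(\nu-1)^2\log^2n.
$$

The result follows from $(\log1.9)^2>1/3$. ∎

**Remark 5.1** (Other kernels). A slightly weaker bound needs no exponent. Suppose that $\rho$ has no atoms and that $\mathcal H$ is dense in $C(\mathscr X)$, as for Gaussian kernels. Then no sequence $(t_k)$ gives $D_k=O(k^{-1}(\log k)^{-2-\delta})$ with $\delta>0$.

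Indeed, (3) and CS on dyadic intervals would give $\sum|\hat\tau_j|<\infty$, and hence $\sum|1/s_j-1|<\infty$. The discrete measures defining the $f_k$ would then converge in total variation to a purely atomic measure with potential $c$. By density of $\mathcal H$, that measure would equal $\alpha\rho$, which is impossible. ◁

## 6 Examples

**Example 6.1** (Exponential kernel). Take $Q(s,t)=e^{-|s-t|}$ on $[0,1]$, with $\rho$ uniform and $\alpha=1$. This is the Matérn setting with $m=d=1$, so $\theta=1/2$. We have

$$
c(t)=2-e^{-t}-e^{t-1},\qquad\|c\|^2=2/e,\qquad\|c\|_2^2=10/e-3-e^{-2}.
$$

Under random selection, CD-$D$ has error of order $k^{-1/2}$. For SR-$D$, $kD_k\to1/4$. For CD-$R$, $kD_k\to(3e+e^{-1}-8)/8\approx0.065$.

**Example 6.2** (Kernel matrices). Draw $y_1,\dots,y_N$ independently from $\rho$, and set $\mathbf Q=(Q(y_i,y_j))_{i,j}$ and $\boldsymbol c=(c(y_i))_i$. Run one of the three descents on this system, starting from zero. Let $D_k^N=\|\mathbf Q\boldsymbol x^{(k)}-\boldsymbol c\|_{\mathbf Q^\dagger}^2$ be its error in the sense of [12], with $\boldsymbol x^{(k)}$ taken after any rescaling.

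**Corollary 6.1.** *In Example 6.2, the following assertions hold.*

*(i) Assume that $(Q,\rho)$ has exponent $\theta$, and that the indices are drawn uniformly and independently. Let $k\to\infty$ with $k^2/N\to0$. For the rescaled descents, $kD_k^N\to(1-\theta)V/2$ in probability. For CD-$D$, $k^\theta D_k^N$ converges in distribution to the limit in Theorem 4.1.*

*(ii) In the Matérn setting, let $\nu>2m/d$ and $n\to\infty$ with $N\geqslant n^{\nu+1}$. With probability tending to one, every sequence of indices satisfies the bound of Theorem 5.1 for $D_k^N$, with $4$ in place of $3$.*

*Proof.* Let $\eta_N$ be the squared distance from $c$ to $\operatorname{span}\{\varphi_{y_1},\dots,\varphi_{y_N}\}$. The matrix descent produces the same potentials $f_k$ as the descent of Section 2 run on the selected points, and $D_k^N=D_k-\eta_N$. Comparing $c$ with $N^{-1}\sum_i\alpha(y_i)\varphi_{y_i}$ gives $\mathbb E\eta_N\leqslant\|\alpha\|_2^2/N$.

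In (i), the first $k$ indices are distinct with probability at least $1-k^2/N$. Conditionally on this event, the selected points are independent with law $\rho$. Since $k\eta_N\to0$ in probability, Theorems 4.1 and 4.2 give the result. In (ii), $n^\nu(\log n)^2\eta_N\to0$ in probability, and Theorem 5.1 applies. ∎

## 7 Discussion

For kernels with an exponent and right-hand sides with a bounded density, we separated two effects of rescaling under random selection. Rescaling alone improves the error from order $k^{-\theta}$ to order $k^{-1}$. Minimising the relaxed map adds a constant gain, equal to a harmonic mean of the acceleration term. In the Matérn setting, no selection rule improves the rate by more than a squared logarithm along all iterations. Faster polynomial rates therefore require a different update.

Several questions remain open. We do not know whether any rule attains the rate $1/(k\log^2k)$, nor the exact asymptotics of the greedy rules. The limit theorems do not cover Gaussian kernels. For matrices, they apply when $k\ll\sqrt N$, and they do not describe the transition to the linear regime studied in [12].

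## Appendix A. Proof of Lemma 3.2

Set $G=(I+u\Sigma_w)^{-1}$ and $\tilde\ell(t,u)=\langle\psi_t,(I+u\Sigma)^{-1}\psi_t\rangle$, for $u\geqslant1$. If $\Pi=I$, then $\tilde\ell=\ell_w$. Otherwise, $I+u\Sigma$ is the compression of $I+u\Sigma_w$ to $c^\perp$, and block inversion gives

$$
\tilde\ell(t,u)=\ell_w(t,u)-\frac{\langle G\varphi_t,c\rangle^2}{\langle c,Gc\rangle}.
$$

We show that the last term is $o(u^{-\theta})$. Its denominator is at least $1/(Cu)$. Given $\varepsilon>0$, use the density of $\mathcal H$ to write $\alpha=wv+g$, with $v\in\mathcal H$ and $\|g\|_2\leqslant\varepsilon$. Then

$$
\langle G\varphi_t,c\rangle=\langle\varphi_t,G\Sigma_wv\rangle+\int g\,G\varphi_t\,d\rho.
$$

We have $\|G\Sigma_w\|\leqslant1/u$ and $\|G\varphi_t\|_2^2\leqslant\langle G\varphi_t,\Sigma_wG\varphi_t\rangle\leqslant\ell_w(t,u)/u$. The term is therefore at most $C(\|v\|^2/u+\varepsilon^2u^{-\theta})$, with $C$ independent of $\varepsilon$, which proves the claim. In all cases, $u^\theta\tilde\ell(t,u)$ is bounded and, for almost every $t$, has a limit $L(t)>0$.

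The sequence $b_n=\langle\psi_t,P^n\psi_t\rangle$ is non-negative and non-increasing, and $\|P^n\psi_t\|^2=b_{2n}$. Since $(1-\lambda)^n\leqslant1/(1+n\lambda)$ on $[0,1]$, we have $b_n\leqslant\tilde\ell(t,n)\leqslant Cn^{-\theta}$ for $n\geqslant1$. This proves the uniform bound. For almost every $t$, as $s\uparrow1$,

$$
\sum_{n\geqslant0}b_ns^n=\frac1{1-s}\,\tilde\ell\Big(t,\frac s{1-s}\Big)\sim L(t)\,(1-s)^{-(1-\theta)}.
$$

For a monotone non-negative sequence, Karamata's Tauberian theorem [6, Section XIII.5, Theorem 5] states that this is equivalent to $b_n\sim L(t)\,n^{-\theta}/\Gamma(1-\theta)$. The lemma follows, with $h(t)=2^{-\theta}L(t)/\Gamma(1-\theta)$. ∎

## References

[1] F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

[2] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 36, 2008.

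[3] R. Berthier, F. Bach and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. *NeurIPS*, 2020.

[4] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control*, 6, 1968.

[5] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17, 1966.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

[7] M. Griebel and P. Oswald. Stochastic subspace correction in Hilbert space. *Constructive Approximation*, 48, 2018.

[8] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349, Springer, 1988.

[9] E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018. arXiv:1805.07943.

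[10] G. Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Applied and Computational Harmonic Analysis*, 41, 2016.

[11] C. Rusu. Scaled coordinate descent for convex quadratic programs. arXiv:2611.34123, 2026.

[12] A. Zverovich, M. Hutchings and B. Gauthier. Rescaling and unconstrained minimisation of convex quadratic maps. arXiv:2504.17596, 2025.
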